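# BEST POISSON APPROXIMATION AT SEVERAL CONDITIONING POINTS: A TRANSPORT APPROACH

Claude

*Autonomous unpublished manuscript*

Falk and Reiss showed that the responses observed in disjoint windows around points $x_1,\dots,x_p$ behave like independent Poisson processes governed by the conditional distributions at these points. We determine how accurately any randomized rule can produce such processes, when the conditional density is smooth of second order in the covariate and otherwise unrestricted. For every known design on $[0,1]^d$, all points and all intensities, the minimax squared Hellinger error has the order of an explicit transport cost, truncated at 1. The constants depend only on $d$. This holds as stated for a Poisson sample size; for a fixed sample size $n$ the upper bound carries a Poissonization term. If the design is unknown and the $p$ points are drawn from it, with $\lambda\ge1$ expected responses at each, the worst-case mean squared error has the exact order $\min\{1,\,p(\lambda^{1+d/4}/n)^{\min(1,4/d)}\}$.

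*AMS subject classifications.* Primary 62B15; secondary 60G55, 62G08.

*Key words and phrases.* Conditional distribution, Poisson process, Hellinger distance, lower bound, transport cost, hypergraph matching.

## 1. Introduction.

Since the article of Falk and Reiss (1992a), Poisson approximation has served to carry statistical procedures over from i.i.d. samples to conditional distributions. Let $X$ be a $d$-dimensional covariate, whose distribution we call the design, and put

$$F(\cdot|x)=P(Y\le\cdot\,|X=x).$$

From $n$ independent copies of $(X,Y)$, keep the responses whose covariates fall into disjoint cubes of volume $\gamma$ centered at $x_1,\dots,x_p$. Suppose that the joint density is smooth of second order and that the design density is positive at these points. By Theorem 4 of that article, the $p$ resulting point processes are within Hellinger distance

$$O\big(p\gamma+(pn\gamma^{1+4/d})^{1/2}\big)\tag{1.1}$$

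of independent Poisson processes whose points have the d.f.'s $F(\cdot|x_v)$. Inference on a functional of $F(\cdot|x_1),\dots,F(\cdot|x_p)$ can then be carried out in the Poisson model.

We ask how far (1.1) can be improved if the cubes are replaced by an arbitrary randomized transformation of the sample. The points may be crowded, they may lie on the boundary of the support, and the design need not have a density.

For a single point, Falk, Hüsler and Reiss [(2010), Theorem 3.5.2] give the bound $O(k^{1/2}(k/n)^{2/d})$ for the responses of the $k$ nearest neighbors. Bugni, Canay and Kim (2026) obtain $O(k^{1/2}(k/n)^{1/d})$ under differentiability in quadratic mean, including boundary points, and give examples on the sharpness of the underlying rate for centered balls. These results concern a prescribed selection rule and a regular design. Falk and Marohn (1993) prove the optimality of certain tests in parametric conditional models. At separated interior points of a regular design, the exponent in (1.1) is the one suggested by the estimation bounds of Stone (1980). We know of no earlier bound that is sharp over all rules for every design and every configuration of points.

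Section 2 provides such a bound. The best error is determined by a transport problem in which the points compete for the mass of the design. The rule attaining it uses the design. In Section 3 the design is unknown and the points are drawn from it. We find the exact worst-case order by assigning disjoint simplices of observations to the points. Section 4 evaluates the bound for separated points, crowded points and boundary points. Our lower bounds concern the approximation of the whole processes; a particular functional may be easier to handle.

## 2. Optimal approximation at given points.

Throughout, $c$ and $C$ are positive constants depending only on $d$, and $\asymp$ means equality up to such constants. The Hellinger distance between densities $a$ and $b$ is $H=(\int(a^{1/2}-b^{1/2})^2)^{1/2}$. Recall that $H$ does not increase under measurable maps, and that $H^2$ is jointly convex and subadditive over products.

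Let $X$ have distribution $\mu$ on $K=[0,1]^d$, and let $Y$ be real with conditional Lebesgue density $q(\cdot|z)$ given $X=z$. Denote by $\mathcal Q$ the class of all $q$ such that, for $x,z\in K$,

$$q(y|z)=q(y|x)\big\{1+\langle z-x,h_x(y)\rangle+|z-x|^2r_{x,z}(y)\big\},\tag{2.1}$$

where $\int|h_x(y)|^2q(y|x)\,dy\le1$ and $\int r_{x,z}(y)^2q(y|x)\,dy\le1$. An expansion of this form results from squaring condition (2.6) of Falk and Reiss (1992a) with $\beta=1$. We impose it on the conditional density only, so $\mu$ is unrestricted.

Fix $x_1,\dots,x_p\in K$ and $\lambda_1,\dots,\lambda_p>0$, and put $\Lambda=\sum\lambda_v$. Let $N^*=(N_1^*,\dots,N_p^*)$ consist of independent Poisson processes with intensities $\lambda_vq(\cdot|x_v)$.

A *rule* is a Markov kernel that turns the sample $(X_1,Y_1),\dots,(X_n,Y_n)$ into a vector $N$ of $p$ finite point measures on $\mathbb R$. It may depend on $\mu$, the $x_v$ and the $\lambda_v$, but not on $q$. Put

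$$\operatorname{err}(N)=\sup_{q\in\mathcal Q}H(\mathscr L(N),\mathscr L(N^*)),\qquad \Delta_n=\inf_N\operatorname{err}(N).$$

We write $\tilde\Delta_n$ for the same quantity when the sample size is an independent Poisson r.v. with mean $n$.

For a finite measure $\sigma$ on $K$, define

$$D_v(\sigma)=\Big(\sigma(K)-\lambda_v,\ \int(z-x_v)\,\sigma(dz),\ \int|z-x_v|^2\sigma(dz)\Big)\in\mathbb R^{d+2}.$$

Call nonnegative measures $\sigma_1,\dots,\sigma_p$ *admissible* if $\sum\sigma_v\le n\mu$. For real $n>0$ set

$$W_n=\min\Big\{\sum_{v=1}^p\frac{|D_v(\sigma_v)|^2}{\lambda_v}:\ \sigma_1,\dots,\sigma_p\text{ admissible}\Big\}.\tag{2.2}$$

This is a transport cost of barycentric type; see Gozlan, Roberto, Samson and Tetali (2017) for such costs.

**THEOREM 1.** *For every design $\mu$, all points $x_v$, all $\lambda_v>0$ and all integers $n\ge1$,*

$$c\min(1,W_n^{1/2})\le\tilde\Delta_n\le\min(2,3W_n)^{1/2}\tag{2.3}$$

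*and*

$$c\min(1,W_n^{1/2})\le\Delta_n\le(3W_n)^{1/2}+3^{1/2}\Lambda/n.\tag{2.4}$$

*Moreover,*

$$\Delta_n\le(3W_{n/2})^{1/2}+2e^{-n/11}.\tag{2.5}$$

**REMARKS.** (i) The upper bounds are attained by allotting each observation to at most one point, according to its covariate. Thus, for a Poisson sample size, inspecting the responses or generating new ones gains at most a constant factor.

(ii) The lower bound uses only densities $q(y|z)$ that are quadratic polynomials in $z$, with bounded $h_x$ and $r_{x,z}$.

We need two auxiliary results. The first collects Lemmas 1 and 2 of Falk and Reiss (1992a); part (a) is Theorem 2 of Falk and Reiss (1992b).

**LEMMA 1.** (a) *The empirical point process of $n$ i.i.d. random elements, restricted to a set of probability $\pi$, is within Hellinger distance $3^{1/2}\pi$ of the Poisson process with the same intensity measure.*

(b) *Poisson processes with intensities $a$ and $b$ satisfy $H^2\le\int(a^{1/2}-b^{1/2})^2$.*

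The second is the dual form of (2.2).

**LEMMA 2.** *The minimum in* (2.2) *is attained, and a minimizer satisfies $\sigma_v(K)\le\lambda_v$. There are vectors $u_v$ with $\sum\lambda_v|u_v|^2=W_n$, and linear combinations $g_v$ of $1,z_1,\dots,z_d,|z|^2$ with coefficients bounded by $C|u_v|$, such that $\psi=\max(0,-g_1,\dots,-g_p)$ satisfies*

$$W_n=-n\int\psi\,d\mu-\sum_v\lambda_vg_v(x_v),\qquad n\int\psi^2d\mu\le CW_n.\tag{2.6}$$

**PROOF.** Write $d\sigma_v=nf_v\,d\mu$ with $f_v\ge0$ and $\sum f_v\le1$. These vectors $(f_v)$ form a convex, weakly compact subset of $L^2(\mu)^p$, so a minimizer exists. Fix one. If $\sigma_v(K)>\lambda_v$, then scaling $\sigma_v$ down to mass $\lambda_v$ would decrease $|D_v|$. Hence $\sigma_v(K)\le\lambda_v$.

Put

$$u_v=D_v(\sigma_v)/\lambda_v,\qquad g_v(z)=\big\langle u_v,(1,\,z-x_v,\,|z-x_v|^2)\big\rangle.$$

Then

$$W_n=\sum_v\lambda_v|u_v|^2=n\int\sum_vf_vg_v\,d\mu-\sum_v\lambda_vg_v(x_v).$$

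By the first-order condition for a minimum on a convex set, $(f_v)$ minimizes $\int\sum f_v'g_v\,d\mu$ among all admissible $(f_v')$. Minimizing pointwise, we find $\sum f_vg_v=-\psi$ $\mu$-a.e. This gives the identity in (2.6).

Since $\sum f_v\le1$, the Cauchy–Schwarz inequality yields $\psi^2\le\sum f_vg_v^2$. Consequently, $n\int\psi^2d\mu\le C\sum\sigma_v(K)|u_v|^2\le CW_n$. □

The proof also describes the best windows. Apart from ties, $z$ is allotted to the point for which $g_v(z)$ is smallest, provided this value is negative. The windows are therefore bounded by pieces of spheres and hyperplanes.

**PROOF OF THEOREM 1.** *Upper bounds.* Take the minimizer of Lemma 2. Independently for each $i$, allot $Y_i$ to $N_v$ with probability $f_v(X_i)$, and discard it with the remaining probability.

For a Poisson sample size, the $N_v$ are independent Poisson processes with intensities $a_v(y)=\int q(y|z)\sigma_v(dz)$. Put $b_v=\lambda_vq(\cdot|x_v)$. By (2.1) and Minkowski's inequality,

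$$\int(a_v^{1/2}-b_v^{1/2})^2\le\int\frac{(a_v-b_v)^2}{b_v}\le\frac{3|D_v(\sigma_v)|^2}{\lambda_v}.$$

Lemma 1(b) gives the upper bound in (2.3). An observation is retained with probability at most $\Lambda/n$, so Lemma 1(a) gives the one in (2.4).

For (2.5), apply the rule belonging to $W_{n/2}$ to the first $\tau$ observations, where $\tau$ is Poisson with mean $n/2$. This is possible unless $\tau>n$. Since $P\{\tau>n\}\le(e/4)^{n/2}$, the additional error is at most $(2(e/4)^{n/2})^{1/2}\le2e^{-n/11}$.

*Lower bounds.* The argument covers both kinds of sample size. Fix a rule $N$ and write $W=W_n$. We first force the rule to select among the observed responses. Then we test the selection by means of Lemma 2.

*Step 1: a random model.* Let $\Phi_j(z)=z_j$ for $j\le d$ and $\Phi_{d+1}(z)=|z|^2$. On the set of labels $\Xi=\{\pm1,\dots,\pm(d+1)\}$ define the probabilities

$$\pi_z(\pm j)=\frac{1\pm\Phi_j(z)/(4d)}{2d+2}.$$

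Each $\Phi_j(z)$ is a fixed multiple of $\pi_z(j)-\pi_z(-j)$. Hence there are functions $\hat g_v$ on $\Xi$ with

$$\sum_\xi\hat g_v(\xi)\pi_z(\xi)=g_v(z),\qquad|\hat g_v|\le C|u_v|.\tag{2.7}$$

Arrange $M^2$ disjoint unit intervals, called cells, in $M$ rows of length $M\ge2d+2$. A labeling $\omega$ attaches, in each row, the $2d+2$ labels to different cells. Under $q_\omega(\cdot|z)$ one chooses a row uniformly, a label $\xi$ according to $\pi_z$, and a uniform point in the cell of that row carrying $\xi$. On this cell,

$$q_\omega(y|z)/q_\omega(y|x)=\pi_z(\xi)/\pi_x(\xi).$$

So (2.1) holds with $|h_x|\le1$ and $|r_{x,z}|\le1$. From now on $\omega$ is uniformly distributed, and $\xi_i$ is the label of $Y_i$.

Given $\omega$, reduce a vector of point measures to a statistic $T$ as follows. Put $T=\dagger$ if some point lies outside the labeled cells or two points share a cell. Otherwise let $T=(T_{v,\xi})$ count the points of the $v$th measure with label $\xi$.

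By convexity and monotonicity, the laws of $T(N)$ and $T(N^*)$ are within Hellinger distance $\operatorname{err}(N)$. Let $P^*$ be the law of independent Poisson counts with means $\lambda_v\pi_{x_v}(\xi)$. The law of $T(N^*)$ is within total variation distance $\Lambda^2/M$ of $P^*$.

*Step 2: reduction to a selection.* Let $A$ be the event that the observations lie in different rows and that the points of $N$ lie in different cells, each of which contains an observation. This event is determined by the sample and $N$. On $A$, let $J_v$ be the set of indices of the observations whose cells are used by $N_v$. The sets $J_v$ are disjoint. Put $T'=T(N)$ on $A$, and $T'=\dagger$ otherwise.

Two observations share a row with probability at most $n^2/M$. Suppose the rows are different. Then the positions of the observed cells within their rows are independent and uniform, whatever the labels $\xi_i$ are. Consequently, given the sample and $N$:

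- the $\xi_i$ are independent with laws $\pi_{X_i}$;
- any specified unobserved cell carries a label with probability at most $(2d+2)/M$.

Apply the second fact to the first unobserved cell used by $N$, if there is one. This gives $P\{T'\ne T(N)\}\le(n^2+2d+2)/M$. Writing $P'$ for the law of $T'$, we obtain

$$\eta:=H(P',P^*)\le\operatorname{err}(N)+o(1),\qquad M\to\infty.\tag{2.8}$$

It remains to show that $\eta\ge c\min(1,W^{1/2})$.

*Step 3: truncation.* Let $T^0=(|J_1|,\dots,|J_p|)$ on $A$, and $T^0=\dagger$ otherwise. This is a function of $T'$. Denote its laws under $P'$ and $P^*$ by $P_0'$ and $P_0^*$. With an independent r.v. $U$, uniform on $(0,1)$, put

$$G_0=\{UP_0'(T^0)\le4P_0^*(T^0)\},\qquad G=G_0\cap\{UP'(T')\le4P^*(T')\}.$$

If $a>4b$, then $a\le4(a^{1/2}-b^{1/2})^2$. So each of the two conditions fails with probability at most $4\eta^2$, and

$$P(G^c)\le8\eta^2.\tag{2.9}$$

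Furthermore, $G_0\subset A$ a.s., and $E(|J_v|1_{G_0})\le4\lambda_v$. The subprobability $\tilde P(t)=P(\{T'=t\}\cap G)$ is bounded by $\min(P'(t),4P^*(t))$. By (2.9), its Hellinger distance from $P^*$ is at most $8^{1/2}\eta+\eta\le4\eta$.

*Step 4: the test.* Consider

$$S(t)=\sum_{v,\xi}\hat g_v(\xi)t_{v,\xi}-\sum_v\lambda_vg_v(x_v).$$

Under $P^*$ it has mean zero and variance at most $CW$, by (2.7). The Cauchy–Schwarz inequality gives

$$E\big(S(T')1_G\big)=\sum_tS(t)\big(\tilde P(t)-P^*(t)\big)\le4\eta\Big(9\sum_tS(t)^2P^*(t)\Big)^{1/2}\le C\eta W^{1/2}.\tag{2.10}$$

For a bound in the other direction, put

$$R=1_{G_0}\sum_v\sum_{i\in J_v}\big(\hat g_v(\xi_i)-g_v(X_i)\big),\qquad V=\sum_i\psi(X_i)-n\int\psi\,d\mu,$$

where the last sum runs over the whole sample. The event $G_0$ is determined by the sample, $N$ and $U$. Step 2 therefore yields

$$ER=0,\qquad ER^2\le C\sum_v|u_v|^2E(|J_v|1_{G_0})\le CW.$$

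Also $EV=0$, and $EV^2\le n\int\psi^2d\mu\le CW$.

The $J_v$ are disjoint, $g_v\ge-\psi$ and $\psi\ge0$. Hence (2.6) shows that $S(T')\ge W+R-V$ on $G$. Using (2.9), we get

$$E\big(S(T')1_G\big)\ge WP(G)-E\big((R-V)1_{G^c}\big)\ge W(1-8\eta^2)-C\eta W^{1/2}.$$

Together with (2.10), this implies $\eta\ge1/4$ or $\eta\ge cW^{1/2}$. Let $M\to\infty$ in (2.8). □

The following lemma is a convenient way to bound $W_n$ from below.

**LEMMA 3.** *Let $S\subset\{1,\dots,p\}$ be nonempty, $\Lambda_S=\sum_{v\in S}\lambda_v$ and $0<t\le1$. Let $B$ be a set with $n\mu(B)\le\Lambda_S/2$. Suppose that for each $v\in S$ some function*

$$\varphi_v(z)=\langle a_v,z-x_v\rangle+b_v|z-x_v|^2,\qquad|a_v|,|b_v|\le1,$$

*satisfies $\varphi_v\ge t1_{B^c}$ $\mu$-a.e. Then all admissible measures satisfy*

$$\sum_{v\in S}|D_v(\sigma_v)|^2/\lambda_v\ge t^2\Lambda_S/32.$$

**PROOF.** If $\sum_S\sigma_v(K)\le3\Lambda_S/4$, then $\sum_S|D_v|\ge\Lambda_S/4$. Otherwise $\sum_S\sigma_v(B^c)\ge\Lambda_S/4$, and so

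$$2^{1/2}\sum_S|D_v|\ge\sum_S\int\varphi_v\,d\sigma_v\ge t\Lambda_S/4.$$

In both cases the Cauchy–Schwarz inequality gives the assertion. □

## 3. Extension to an unknown design.

Now let $x_1,\dots,x_p$ be drawn independently from $\mu$, independently of the sample, and let $\lambda_v=\lambda\ge1$. The points are revealed to the rule. Thus $\operatorname{err}(N)$ and $\Delta_n$ are functions of the points, and their expectations may be read as outer expectations. Put

$$\alpha=\min(1,4/d),\qquad\varepsilon(n,p,\lambda)=\min\big\{1,\ p\,(\lambda^{1+d/4}/n)^{\alpha}\big\}.$$

**THEOREM 2.** *Let $n,p\ge1$ and $\lambda\ge1$.*

(a) *There is a rule $N$, not depending on $\mu$, such that $E\operatorname{err}(N)^2\le C\varepsilon(n,p,\lambda)$ for every design $\mu$ on $K$.*

(b) *There is a design $\mu$, depending on $n$ and $\lambda$, for which $E\Delta_n^2\ge c\,\varepsilon(n,p,\lambda)$.*

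**REMARK.** The Poisson model is therefore attainable, uniformly over all designs, if and only if

$$p\lambda^{1+d/4}=o(n)\quad(d\le4),\qquad p\lambda^{1+4/d}=o(n^{4/d})\quad(d\ge4).$$

For $d\le4$ and fixed $\lambda$, any $p=o(n)$ is allowed. Applying the one-point bound to $p$ separate subsamples would require $p=o(n^{1/2})$.

The rule is based on a geometric result. For a nonempty index set $A$, let

$$\rho(x,A)^2=\min_w\Big\{2\Big|\sum_{i\in A}w_i(X_i-x)\Big|+\sum_{i\in A}w_i|X_i-x|^2\Big\},\tag{3.1}$$

where $w$ ranges over the probability vectors on $A$. Put $\rho(x,\emptyset)=\infty$. Once the barycenter is fixed, (3.1) is a linear program with $d+1$ equality constraints. So some minimizer has at most $d+1$ nonzero weights.

The criterion (3.1) is a variant of the penalized synthetic control criterion of Abadie and L'Hour (2021). It is also related to Delaunay interpolation; see Belkin, Hsu and Mitra (2018). Viel, Truquet and Yamane (2025) obtain second-order bias bounds for matching with replacement under regular designs, and Jin (2026) studies one-to-one matching. To obtain independent processes we need a whole simplex for each point, with no observation used twice. Define

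$$Z_m=\min\Big\{\sum_{v=1}^p\rho(x_v,A_v)^d:\ A_1,\dots,A_p\subset\{1,\dots,m\}\text{ pairwise disjoint}\Big\}.$$

**THEOREM 3.** *There is $c_0=c_0(d)\in(0,1)$ such that, for every design $\mu$ on $K$ and $1\le p\le c_0m$,*

$$EZ_m\le Cp/m.$$

The order is exact for the uniform design, because $\rho$ is at least the distance to the nearest observation. We first show how Theorem 2 follows.

**PROOF OF THEOREM 2.** (a) Suppose first that exactly $k$ independent responses are wanted at each point. For every $n\ge0$ we construct a rule whose squared Hellinger error is bounded, for all $q\in\mathcal Q$, by a function $\beta$ of the points with

$$E\beta\le Cp\big(k^{1+d/4}/(n+1)\big)^\alpha.\tag{3.2}$$

Let $m=\lfloor n/(5k)\rfloor$. If $p>c_0m$, then $n+1\le Cpk$, and (3.2) holds with $\beta=2$ for any rule.

Otherwise form $k$ disjoint blocks of $5m$ observations. In each block choose sets $A_v$ attaining $Z_{5m}$ and weights attaining (3.1), breaking ties measurably. For each $v$, draw an index from $A_v$ with these weights and return its response.

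Given the points and all covariates, the $pk$ outputs are independent, since the index sets are disjoint. By (2.1), an output for $x_v$ is within Hellinger distance $\rho(x_v,A_v)^2$ of $q(\cdot|x_v)$. Moreover,

$$\sum_v\rho(x_v,A_v)^4\le p^{1-\alpha}Z_{5m}^{4/d}.$$

Condition on the points and let $\zeta$ be the conditional mean of $Z_m$. The r.v. $Z_{5m}$ is at most the minimum of five conditionally independent copies of $Z_m$. Hence it exceeds $u\zeta$ with conditional probability at most $u^{-5}$. Since $4/d\le4$, its conditional moment of order $4/d$ is at most $5\zeta^{4/d}$. We may therefore take

$$\beta=\min\big(2,\ 5kp^{1-\alpha}\zeta^{4/d}\big).$$

Theorem 3 gives $E\zeta\le Cpk/(n+1)$. For $d\ge4$, (3.2) follows from Jensen's inequality. For $d<4$, it follows from $\beta\le Ck^{d/4}\zeta$.

Now draw independent Poisson r.v.'s $\tau_v$ with mean $\lambda$. Put $k_{-1}=0$ and $k_i=\lceil2^i\lambda\rceil$ for $i\ge0$. Let class $i$ consist of the points with $k_{i-1}<\tau_v\le k_i$. Since $E\tau_v^4\le C\lambda^4$, its expected size is at most $Cp2^{-4i}$.

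Reserve $\lfloor2^{-i-1}n\rfloor$ observations for class $i$. Use them to produce $k_i$ responses for each of its points, and keep the first $\tau_v$. Given the points and the $\tau_v$, the classes are treated independently. By (3.2) and convexity,

$$E\operatorname{err}(N)^2\le C\sum_{i\ge0}p2^{-4i}\big(2^{i(2+d/4)}\lambda^{1+d/4}/n\big)^\alpha.$$

As $(2+d/4)\alpha\le3$ and $H^2\le2$, this proves (a).

(b) Choose $J+1$ balls in $K$ at mutual distances at least $s=cJ^{-1/d}\le1$. Give each of the first $J$ the mass $\delta=\min(1/J,\lambda/(2n))$, and give the remaining mass to the last.

The number $\nu$ of points in the first $J$ balls is binomial with parameters $p$ and $J\delta$. Apply Lemma 3 to each of these points separately, with $\varphi_v(z)=|z-x_v|^2$. This gives $W_n\ge a\nu$, where $a=\min(1,\lambda s^4/32)$. By Theorem 1,

$$E\Delta_n^2\ge cE(1-e^{-a\nu})\ge c\min(1,pJ\delta a).$$

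Put $t=\lambda^{1+d/4}/n$. The choice $J=\lceil\lambda^{d/4}\rceil$ gives the lower bound $c\min(1,pt)$, which suffices if $d\le4$ or $t\ge1$. In the remaining case take $J=\lceil2n/\lambda\rceil$. Then $J\delta=1$ and $a\ge ct^{4/d}$. □

We turn to Theorem 3. Shifting $K$ and shrinking it by the factor $d^{1/2}$ changes $\rho$ by a bounded factor. So we may assume that all points and covariates lie in the ball of radius $1/2$ about the origin. Then $\rho(x,A)<2$ for $A\ne\emptyset$. The minimax theorem gives

$$\rho(x,A)^2=\max_{|a-x|\le1}\ \min_{i\in A}\big(|X_i-a|^2-|x-a|^2\big).\tag{3.3}$$

Thus, if $\rho(x,A)>r$, there is an $a$ with $|a-x|\le1$ such that the ball

$$B(x,a,r)=\{z:\ |z-a|^2<|x-a|^2+r^2\}$$

contains no $X_i$ with $i\in A$.

Four lemmas are needed. The first is the matching theorem of Haxell (1995).

**LEMMA 4.** *Let $\mathcal H_v$, $v\in\mathcal V$, be finitely many families of nonempty subsets of a finite set, all of size at most $d+1$. Suppose that, for every nonempty $S\subset\mathcal V$ and every set $U$ with $|U|\le(2d+1)(|S|-1)$, some member of $\bigcup_{v\in S}\mathcal H_v$ is disjoint from $U$. Then there are pairwise disjoint sets $A_v\in\mathcal H_v$, $v\in\mathcal V$.*

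The next lemma moves the center of a ball to a thin part of a lattice. The idea is that of sliding paraboloids in the Alexandrov–Bakelman–Pucci estimate; see Caffarelli and Cabré (1995).

Fix a power of two $\kappa<1/(8d^{1/2})$, and put $r_\ell=2^{1-\ell}$. For $r\in\{r_1,r_2,\dots\}$ and an integer $j\ge0$ with $2^jr\le1$, let $\Gamma(r,j)$ consist of the points of $\kappa r\mathbb Z^d$ having at least one coordinate in $\kappa2^jr\mathbb Z$. Dyadic cubes are taken half-open. Each dyadic cube of side $\kappa2^jr$ contains at most $d2^{j(d-1)}$ points of $\Gamma(r,j)$. For a cube $I$, let $I^*$ be the closed concentric cube whose side is $1+4/\kappa$ times as long.

**LEMMA 5.** *Let $|x|\le1/2$, $|a-x|\le1$ and $r=r_\ell$ with $\ell\ge1$. There are $j$ and $y\in\Gamma(r,j)$ such that the dyadic cube $I$ of side $\kappa2^jr$ containing $y$ satisfies*

$$I\subset B(x,y,r/3)\subset B(x,a,r),\qquad x\in I^*,\qquad I\subset[-2,2)^d.$$

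**PROOF.** Take $j=0$ if $|a-x|<2r$. Otherwise define $j$ by $2^jr\le|a-x|<2^{j+1}r$.

Consider the segment of points $y_0=x+\theta(a-x)$, $1/4\le\theta\le1/2$. If $j\ge1$, some coordinate varies along it by more than $\kappa2^jr$, and we choose $y_0$ with that coordinate in $\kappa2^jr\mathbb Z$. If $j=0$, choose any $y_0$ on the segment. Rounding gives $y\in\Gamma(r,j)$ with $|y-y_0|\le r/8$. For every $z$,

$$\begin{aligned}|z-y|^2-|x-y|^2&=\theta\big(|z-a|^2-|x-a|^2\big)+(1-\theta)|z-x|^2-2\langle y-y_0,z-x\rangle\\&\ge\theta\big(|z-a|^2-|x-a|^2\big)-2|y-y_0|^2.\end{aligned}$$

Outside $B(x,a,r)$ this is at least $r^2/4-r^2/32>r^2/9$. Hence $B(x,y,r/3)\subset B(x,a,r)$.

The radius of $B(x,y,r/3)$ is at least $\max(r/3,|x-y|)\ge2^jr/8$, which exceeds the diameter of $I$. The last two assertions follow from $|x-y|\le2^{j+1}r$ and $|y|\le9/8$. □

**LEMMA 6.** *For every finite measure $\nu$ on $\mathbb R^d$ and every $s>0$,*

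$$\sum_I\operatorname{vol}(I)\,e^{-\nu(I)/s}\le C\log(2+s),$$

*where the sum runs over the dyadic cubes $I\subset[-2,2)^d$ of side at most 1 with $\nu(I^*)\ge1$.*

**PROOF.** Fix $u>0$. Each cube in the sum with $\nu(I)\le u$ lies in a maximal dyadic cube $I_0$ of side at most 1 with $\nu(I_0)\le u$. These maximal cubes are disjoint and lie in $[-2,2)^d$.

Among the $2^{id}$ subcubes of $I_0$ in generation $i$, a fraction at most $C2^{-i}$ have $I^*\not\subset I_0$. At most $Cu$ of the others have $\nu(I^*)\ge1$, because the cubes $I^*$ of one generation have bounded overlap. So the cubes in the sum with $\nu(I)\le u$ have total volume at most

$$4^d\sum_{i\ge0}\min\big(1,\ C2^{-i}+Cu2^{-id}\big)\le C\log(2+u).$$

Integrate against $s^{-1}e^{-u/s}du$ and apply Jensen's inequality. □

Put $L=5d+4$. Call $S\subset\{1,\dots,p\}$ *$r$-blocked* if there is a set $U\subset\{1,\dots,m\}$ with $|U|\le L|S|$ and $\rho(x_v,U^c)>r$ for all $v\in S$. Let $b(r)$ be the largest size of an $r$-blocked set.

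**LEMMA 7.** *If $c_0$ is small enough and $p\le c_0m$, then*

$$E\sum_{\ell\ge1}r_\ell^d\,b(r_\ell)\le Cp/m.$$

**PROOF.** List the $x_v$ and $X_1,\dots,X_m$ together in random order, and condition on this list. Call an entry *marked* if it came from one of the $x_v$. The marked entries form a uniformly distributed subset of size $p$. Let $\nu$ be the counting measure of the list, with multiplicities.

Fix $r=r_\ell$. A *type* is a pair $(y,j)$ with $y\in\Gamma(r,j)$ whose cube $I$, as in Lemma 5, lies in $[-2,2)^d$ and has $\nu(I^*)\ge1$. Its *weight* is $2^{-jd}\nu(I)$. Let $M_r$ be the sum of $e^{-\text{weight}}$ over all types. We have $r^d=\kappa^{-d}2^{-jd}\operatorname{vol}(I)$, so Lemma 6 gives

$$\sum_{\ell\ge1}r_\ell^dM_{r_\ell}\le C\sum_{j\ge0}2^{-j}\log(2+2^{jd})\le C.\tag{3.4}$$

It remains to bound the conditional mean of $b(r)$ by $CM_rp/m$.

Let $S$ be nonempty and $r$-blocked by $U$. By (3.3) and Lemma 5, each $x_v$ with $v\in S$ lies in a ball $B(x_v,y,r/3)$, where $(y,j)$ is a type. This ball contains the cube of that type, and it contains no $X_i$ with $i\notin U$. The union of these balls contains some number $t\ge|S|$ of marked entries, and at most $(L+1)t$ entries altogether.

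Let $\mathcal A$ be the set of types used. Distinct dyadic cubes of equal side are disjoint, and therefore

$$1\le|\mathcal A|\le t,\qquad\text{total weight of }\mathcal A\le\sum_{j\ge0}d2^{-j}(L+1)t=2d(L+1)t.\tag{3.5}$$

Enumerate $\mathcal A$ in a fixed order, with centers $y_1,\dots,y_g$. Let $B_i$ be the largest of our balls of the $i$th type. Let $t_i$ be the number of marked entries in $B_i\setminus(B_1\cup\dots\cup B_{i-1})$, so that $\sum t_i=t$.

Consider the following search, which is specified by $\mathcal A$ and $(t_1,\dots,t_g)$ alone. At stage $i$, inspect the entries not yet inspected, in order of their distance from $y_i$, until $t_i$ further marked ones have been found. Ties are broken by position in the list.

By induction, stage $i$ stays inside $B_i$ and finds all its remaining marked entries. Indeed, the uninspected entries of $B_i$ come first in the order, and exactly $t_i$ of them are marked. Thus the search finds $t$ marks within $(L+1)t$ inspections.

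Let $\mathcal E_t$ be the event that this happens for some $\mathcal A$ satisfying (3.5) and some nonnegative $t_i$ with sum $t$. For a fixed search, the successive inspections are draws without replacement from an urn with $p$ marked and $m$ unmarked entries. The search therefore succeeds with probability at most

$$\binom{(L+1)t}{t}(p/m)^t\le\big(e(L+1)p/m\big)^t.$$

There are at most $4^t$ choices of $(t_i)$. By the definition of $M_r$, at most $e^{2d(L+1)t}M_r^g/g!$ sets $\mathcal A$ of size $g$ satisfy (3.5).

Put $\vartheta=16(L+1)e^{2d(L+1)+1}p/m$, and choose $c_0$ so that $\vartheta\le1$. Then

$$P(\mathcal E_t)\le(\vartheta/4)^t\sum_{g=1}^t\frac{M_r^g}{g!}\le4^{-t}\big(e^{\vartheta M_r}-1\big).$$

If $b(r)\ge1$, then $\mathcal E_t$ occurs for some $t\ge b(r)$. Hence

$$E2^{b(r)}\le1+\sum_{t\ge1}2^tP(\mathcal E_t)\le e^{\vartheta M_r}.$$

Jensen's inequality gives $Eb(r)\le\vartheta M_r/\log2$, conditionally on the list. Now apply (3.4). □

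**PROOF OF THEOREM 3.** We improve a system of disjoint sets in stages, freezing those points that prevent further improvement. At stage $\ell$ we shall have disjoint sets $A_v$ of size at most $d+1$, and a set $F_\ell$ of frozen indices, such that $\rho(x_v,A_v)\le r_\ell$ for $v\notin F_\ell$. At stage 0, take distinct singletons and $F_0=\emptyset$.

To pass from stage $\ell-1$ to stage $\ell$, start with $F=F_{\ell-1}$ and write $A_F=\bigcup_{v\in F}A_v$. Suppose there are a nonempty $S$ disjoint from $F$ and a set $U$ with $|U|\le(2d+1)|S|$ such that

$$\rho\big(x_v,(U\cup A_F)^c\big)>r_\ell\qquad\text{for all }v\in S.$$

Then add $S$ to $F$. Repeat this as long as possible, and call the result $F_\ell$.

For $v\notin F_\ell$, let $\mathcal H_v$ consist of the sets $A$ disjoint from $A_{F_\ell}$ with $|A|\le d+1$ and $\rho(x_v,A)\le r_\ell$. Since the process has stopped, these families satisfy the hypothesis of Lemma 4. That lemma supplies the new sets $A_v$ for $v\notin F_\ell$. Frozen indices keep their sets, so

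$$\rho(x_v,A_v)\le r_{\ell-1}\qquad\text{for }v\in S_\ell:=F_\ell\setminus F_{\ell-1}.$$

The sets $U$ used during this stage, together with $A_{F_\ell}$, contain at most $(2d+1)|S_\ell|+(d+1)|F_\ell|$ indices. If $|S_\ell|\ge|F_{\ell-1}|/2$, this number is at most $L|S_\ell|$, and so $S_\ell$ is $r_\ell$-blocked. In every case, therefore,

$$|F_\ell|\le\tfrac32|F_{\ell-1}|+b(r_\ell).$$

Multiply by $r_\ell^d$ and sum. Since $\frac32\,2^{-d}\le\frac34$, we obtain

$$\sum_{\ell\ge1}r_\ell^d|F_\ell|\le4\sum_{\ell\ge1}r_\ell^db(r_\ell).$$

The system at stage $i$ shows that

$$Z_m\le\sum_{\ell=1}^ir_{\ell-1}^d|S_\ell|+pr_i^d\le2^{d+2}\sum_{\ell\ge1}r_\ell^db(r_\ell)+pr_i^d.$$

Let $i\to\infty$ and apply Lemma 7. □

## 4. Applications to particular configurations.

We return to fixed points. Let $\mu$ be uniform on $K$, and let $\lambda_v=\lambda\ge1$ with $p\lambda\le n/2$. Lower bounds come from Theorem 1 and Lemma 3. Upper bounds come from (2.5), with $\sigma_v$ the restriction of $n\mu/2$ to disjoint boxes of volume $2\lambda/n$. The exponential term is negligible in each example.

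**EXAMPLE 1 (Separated points).** Put $\gamma=\lambda/n$. Apply Lemma 3 to each point, with $\varphi_v(z)=|z-x_v|^2$, $t=c\gamma^{2/d}$ and $B=\{\varphi_v<t\}$. For every configuration this gives

$$\Delta_n\ge c\min\big\{1,(pn\gamma^{1+4/d})^{1/2}\big\}.\tag{4.1}$$

So no rule improves the second term of (1.1) uniformly over $\mathcal Q$. If the cubes of volume $2\gamma$ centered at the $x_v$ are disjoint and contained in $K$, then (4.1) is the exact order. In that case the first term of (1.1) can be removed.

**EXAMPLE 2 (Points on a segment).** Let $d\ge2$ and $x_v=((v-\frac12)/p,\frac12,\dots,\frac12)$. Then

$$\Delta_n^2\asymp\min\Big\{1,\ p\lambda\max\big[(\lambda/n)^{4/d},\ (p\lambda/n)^{4/(d-1)}\big]\Big\}.$$

For the upper bound, use centered cubes if $(2\lambda/n)^{1/d}\le1/p$. Otherwise use centered boxes with first side $1/p$ and remaining sides $(2p\lambda/n)^{1/(d-1)}$.

The first term of the lower bound is (4.1). For the second, apply Lemma 3 to all points together. Take $\varphi_v(z)=|z-x_v|^2$ and $t=c(p\lambda/n)^{2/(d-1)}$, and let $B$ be the tube of radius $t^{1/2}$ around the line through the points.

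In particular, however many points are used, $\Delta_n\to0$ forces the total expected number $p\lambda$ of responses to be $o(n^{4/(d+3)})$.

**EXAMPLE 3 (Points on the boundary).** Let $d\ge2$. Divide the face $\{z_1=0\}$ into $p$ congruent cubes, with $p^{1/(d-1)}$ an integer, and let the $x_v$ be their centers. Put

$$s=\max\big\{(2\lambda/n)^{2/(d+1)},\ 2p\lambda/n\big\}.$$

Then

$$\Delta_n^2\asymp\min(1,\ p\lambda s^2).$$

For the upper bound, use boxes of height $s$ whose bases are centered at the $x_v$ and have side $\min(s^{1/2},p^{-1/(d-1)})$. They have volume $2\lambda/n$, and $|D_v(\sigma_v)|\le C\lambda s$.

For the lower bound, apply Lemma 3 twice, with $B=\{\varphi_v<t\}$. First apply it to each point separately, with $\varphi_v(z)=z_1+|z-x_v|^2$ and $t=c(\lambda/n)^{2/(d+1)}$. Then apply it to all points together, with $\varphi_v(z)=z_1$ and $t=p\lambda/(2n)$.

For $p=1$, we conclude that $\Delta_n\to0$ if and only if $\lambda=o(n^{4/(d+5)})$. This range is larger than the range $o(n^{2/(d+2)})$ that Bugni, Canay and Kim (2026) establish for nearest neighbors under their weaker smoothness condition. It is smaller than the interior range $o(n^{4/(d+4)})$. By contrast, local linear estimators of a fixed conditional probability keep their interior rate at the boundary [Ruppert and Wand (1994)]. The loss is thus specific to reproducing the whole Poisson model, and no randomization avoids it.

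## REFERENCES

ABADIE, A. and L'HOUR, J. (2021). A penalized synthetic control estimator for disaggregated data. *J. Amer. Statist. Assoc.* **116** 1817–1834.

AXELROD, B., GARG, S., SHARAN, V. and VALIANT, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. In *Proc. 37th International Conference on Machine Learning*. [The random hidden support in Step 1 of the proof of Theorem 1 adapts a device from the lower bounds for sample amplification.]

BELKIN, M., HSU, D. and MITRA, P. P. (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. arXiv:1806.05161.

BUGNI, F. A., CANAY, I. A. and KIM, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

CAFFARELLI, L. A. and CABRÉ, X. (1995). *Fully Nonlinear Elliptic Equations*. Amer. Math. Soc., Providence, RI.

FALK, M., HÜSLER, J. and REISS, R.-D. (2010). *Laws of Small Numbers: Extremes and Rare Events*, 3rd ed. Birkhäuser, Basel.

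FALK, M. and MAROHN, F. (1993). Asymptotically optimal tests for conditional distributions. *Ann. Statist.* **21** 45–60.

FALK, M. and REISS, R.-D. (1992a). Statistical inference for conditional curves: Poisson process approach. *Ann. Statist.* **20** 779–796.

FALK, M. and REISS, R.-D. (1992b). Poisson approximation of empirical processes. *Statist. Probab. Lett.* **14** 39–48.

GOZLAN, N., ROBERTO, C., SAMSON, P.-M. and TETALI, P. (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* **273** 3327–3405.

HAXELL, P. E. (1995). A condition for matchability in hypergraphs. *Graphs Combin.* **11** 245–248.

JIN, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22** 1346–1370.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

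VIEL, S., TRUQUET, L. and YAMANE, I. (2025). Convergence rate for nearest neighbour matching: Geometry of the domain and higher-order regularity. arXiv:2504.21633.
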